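# The Cost of Near-Optimal Search in Continuous Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

We study minimum-cost planning for deterministic Lipschitz systems with $n$-dimensional states, $m$-dimensional actions and an admissible heuristic. For an accuracy $\epsilon$ and a depth bound $d$, Ieong, Lambert, Shoham and Brafman proposed a search that certifies its plan to within $\epsilon$, but gave no bound on its work. We determine how many evaluations of the system a deterministic algorithm needs in the worst case. Evaluations are allowed at arbitrary states, the dimensions are fixed, $\epsilon$ is small, $d$ is large, and the reachable states lie in a ball of fixed, sufficiently large radius.

If the transitions have Lipschitz constant $t>1$ and the heuristic errs by at most a small $\Delta$, the number is $\Theta(t^{(n+m)d/\lceil\epsilon/\Delta\rceil})$, for fixed $\epsilon$ and $\Delta$ with non-integer ratio. If $t=1$ and the reachable states stay away from the boundary of the state space, it is $(d/\epsilon)^{n+m}d^{m-1}/\mathrm{cap}(1/d)$ up to a factor $O(\log d)$, in every norm. Here $\mathrm{cap}(\theta)$ is the least volume of a cap of height $\theta$ of the unit ball. One algorithm attains both bounds without knowing $\Delta$. A plan that it stops before depth $d$ ends in the goal set if one can remain there at no cost, and within $\epsilon$ of it otherwise. We show that some such qualification is unavoidable.

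## Introduction

Many systems are steered by a sequence of separate commands, each with real-valued parameters. When the effect of a command is known only through a simulator, the main expense of planning is the number of simulator calls. Two examples of Ieong *et al.* (2007) show that this expense can arise in different ways.

In billiards, each shot magnifies small errors in the positions of the balls. The transition function has a Lipschitz constant $t>1$ in the state, and errors grow exponentially with depth. One would like to know how much of this growth a good heuristic removes.

When a rover is parked, each command moves the target, as seen from the rover, by a rigid motion. Here $t=1$. Errors are neither magnified nor damped, and the question is how fast they must accumulate.

Ieong *et al.* compute a lower bound on the optimal cost together with a complete or partial plan whose estimate is within $\epsilon$ of that bound. Their theorem on running time says only that the search is finite. Our main contribution is an algorithm with the same kind of output and an explicit number of evaluations, together with lower bounds. For a bounded reachable region we prove the following.

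- **For $t>1$,** a heuristic with error $\Delta$ divides the depth in the exponent by $\lceil\epsilon/\Delta\rceil$. For small $\epsilon$ and $\Delta$ with non-integer ratio, no deterministic algorithm achieves a smaller exponent.
- **For $t=1$,** away from the boundary of the state space, the cost is determined up to a logarithm by the smallest cap of the unit ball. Rounding states to a grid takes $(d^2/\epsilon)^{n+m}$ evaluations. The optimal deterministic saving is a factor $\Theta(d)$ for polyhedral norms and $\Theta(d^{(n+1)/2})$ for the Euclidean norm.

We also show that the original guarantee needs either a condition on goals or a tolerance (Proposition 1), and we treat both repairs.

Related work comes from two directions: planning algorithms and complexity bounds. Optimistic planners partition the space of action sequences (Buşoniu, Páll, & Munos 2018). Other methods merge nearby states (Bertsekas 1975; Paden & Frazzoli 2016). Merging already gives our general bound for $t\ne1$, for which we claim no novelty. The closest quantitative result we know is that of Yang, Ni, & Wang (2019) on online control in metric spaces. For $t=1$ it calls for a net of size $(d^2/\epsilon)^{n+m}$.

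Tight bounds are known for stochastic problems with Lipschitz transition densities (Chow & Tsitsiklis 1989), which exclude deterministic motion, and for certified one-step optimization (Bachoc, Cesari, & Gerchinovitz 2021; Zhao 2026). Maran *et al.* (2024) prove a lower bound exponential in the horizon for noisy Lipschitz MDPs. We reuse their device of amplifying a small hidden perturbation. The limits of accurate heuristics in discrete search are studied by Helmert & Röger (2008).

Several other ingredients are borrowed. Planning in blocks of limited lookahead is familiar from Korf (1990) and Efroni, Ghavamzadeh, & Mannor (2020), and the interleaving of runs is due to Levin (1973). Sublinear accumulation of discretization error is known in numerical transport (Delarue & Lagoutière 2011). Placing samples on cell walls is standard for geometric shortest paths (Lanthier, Maheshwari, & Sack 2001).

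We first define the problem, then describe the algorithm, and then prove the upper and lower bounds. The convex geometry is in the Appendix.

## Model & Terminology

We use the model of Ieong *et al.*

**Definition 1.** An *instance* $\langle\mathcal S,\mathcal A,\mathcal G,T,C,H,s_0\rangle$ consists of

- a state space $\mathcal S\subseteq\mathbb R^n$, a goal set $\mathcal G\subset\mathcal S$ and a starting state $s_0$;
- a box of actions $\mathcal A\subset\mathbb R^m$;
- a transition function $T:\mathcal S\times\mathcal A\to\mathcal S$ and a cost function $C:\mathcal S\times\mathcal A\to\mathbb R_+$;
- a heuristic $H$ with $0\le H\le V$, where $V(s)$ is the infimum of the costs of action sequences leading from $s$ into $\mathcal G$. ◁

A *plan* is a finite sequence of actions, possibly empty, so $V=H=0$ on $\mathcal G$. It is *complete* if it ends in $\mathcal G$. Its *estimate* $f(\pi)$ is its cost plus the heuristic value of its last state. The heuristic has *error at most $\Delta$* if $V-H\le\Delta$ on $\mathcal S$.

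**Assumption 1.** $\mathcal G$ is open in $\mathcal S$, and $V(s_0)<\infty$. ◁

**Assumption 2.** For given norms on states and actions, $T$ and $C$ are Lipschitz in the state with constants $t>0$ and $c_s$, and in the action with constants $t_a$ and $c_a$. The heuristic is Lipschitz with constant $h_s$. ◁

An algorithm knows these constants, $\mathcal S,\mathcal A,\mathcal G,s_0$, an accuracy $\epsilon\in(0,1]$ and a depth $d\ge1$. An *evaluation* at any $(s,a)\in\mathcal S\times\mathcal A$ returns $T(s,a)$, $C(s,a)$ and $H(s)$. We count evaluations only. Implied constants depend only on the dimensions, the norms, $\mathcal A$ and the Lipschitz constants.

**Definition 2.** An *answer* is a number $L$ and a plan $\pi$ such that

1. $L\le V(s_0)$;
2. $f(\pi)\le L+\epsilon$;
3. $\pi$ has $d$ actions, or has fewer and ends within distance $\epsilon$ of $\mathcal G$.

The answer is *exact* if $\pi$ has $d$ actions or is complete. ◁

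An exact answer is what Theorems 2–4 of Ieong *et al.* promise. Say that goals are *absorbing* if every goal state has an action of cost zero leading to a goal state. Their lower bound concerns plans that continue for a prescribed number of steps. With absorbing goals it also covers plans that stop earlier. Without a condition of this kind the promise cannot be kept.

**Proposition 1.** *For $\epsilon<1$ and $d\ge2$, no deterministic algorithm finds an exact answer with finitely many evaluations on every instance satisfying Assumptions 1 and 2.*

*Proof.* Take $\mathcal S=[0,3]$, $\mathcal A=[0,1]$, $\mathcal G=(1,3)$, $s_0=0$, $C\equiv1$, $H\equiv0$ and $T(s,a)=\min(s+1,2)$, with all constants equal to 1. An exact answer has at least two actions, so $L>1$. Let $g(a)$ be the distance from $a$ to the set consisting of 0 and the evaluated actions. The transition function $\min(s+1+g(a),2)$ gives the same replies, but it admits a complete plan of cost 1. □

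Let $R\ge1$ be such that all states reachable in at most $d$ steps lie within $R$ of $s_0$. The instance has a *margin* if $\mathcal S$ contains the $\epsilon$-neighborhood of these states, as it does when $\mathcal S=\mathbb R^n$. Put

$$\tau=\max(1,t),\qquad \nu=\min(t,1/t),\qquad \Lambda=\sum_{k=0}^{d}\tau^k,\qquad M=\sum_{k=0}^{d-1}\nu^k .$$

**Definition 3.** Let $B$ be the unit ball of the state norm. Then

$$\mathrm{cap}(\theta)=\min_\varphi\ \mathrm{vol}\{v\in B:\varphi(v)\ge1-\theta\},$$

where $\varphi$ ranges over linear functionals of dual norm 1. The $\ell_r$ norm, $1\le r<\infty$, has *exponent* $p=\min(r,2)$. Polyhedral norms, including $\ell_\infty$, have exponent $p=1$. ◁

For $c\ge1$, shrinking a cap of height $c\theta$ by the factor $c$ toward a point of $B$ where $\varphi=1$ puts it inside the cap of height $\theta$. Thus, for each $\varphi$ and for the minimum,

$$\mathrm{cap}(c\theta)\le c^n\,\mathrm{cap}(\theta),\qquad\text{and hence}\qquad \mathrm{cap}(\theta)=\Omega(\theta^n)\ \text{ for }\theta\le1. \tag{1}$$

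For a norm with exponent $p$,

$$\mathrm{cap}(\theta)=O(\theta^{1+(n-1)/p}). \tag{2}$$

To see this, let $\varphi$ be a coordinate for $\ell_r$ with $r\le2$, and let it expose a vertex for a polyhedral norm. For $p=2$, take the normal at a point where $B$ touches its circumscribed Euclidean ball.

## Algorithm

### Data Structure

The search runs on a finite model of the system. Suppose the model is in state $x$ while the system is in state $s$. If the model copies the nearest sample, each step can add the sampling distance to the error. We instead make the model's next state consistent with all nearby samples. The error then grows only by the detour of going from $x$ to $s$ through the best sample, and the algorithm need not know which sample that is. Small detours require few samples.

**Lemma 1.** *For $0<\theta\le1$ there is a set $Z_\theta\subset\mathbb R^n$ such that, whenever $\|x-x'\|=3$, some $z\in Z_\theta$ has $\|x-z\|+\|z-x'\|\le3+\theta$. Each unit ball contains $O(\theta\log(2/\theta)/\mathrm{cap}(\theta))$ points of $Z_\theta$. For a norm with exponent $p$, it contains $O(\theta^{-(n-1)/p})$ points.*

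The proof is in the Appendix. By a *$\rho$-net* of a set we mean a maximal subset with pairwise distances greater than $\rho$. Put

$$w=\frac{\epsilon}{6(1+c_s+h_s)\Lambda},\qquad \eta=\frac wM .$$

The model uses three sets.

- **Actions $U$:** an $\eta/(3(1+t_a+c_a))$-net of $\mathcal A$.
- **Model states $X$:** an $\eta/3$-net of $\mathcal S$ containing the starting state.
- **Samples $Z$:** the points of $(w/8)Z_{1/(\tau M)}$ that lie in $\mathcal S$, together with an $\eta/(6\tau)$-net $Z'$ of the states within $w$ of $\mathbb R^n\setminus\mathcal S$.

For all $x,s\in\mathcal S$, some $z\in Z$ satisfies

$$\|x-z\|\le w,\qquad \|x-z\|+\|z-s\|\le\max(\|x-s\|,w)+\frac{\eta}{3\tau}. \tag{3}$$

If $x$ is within $w$ of $\mathbb R^n\setminus\mathcal S$, take a nearest point of $Z'$. Otherwise let $x'$ be at distance $3w/8$ from $x$ on a ray from $x$ through $s$, and apply Lemma 1 at scale $w/8$. The resulting $z$ is within $w/2$ of both $x$ and $x'$, so $z\in\mathcal S$. If $s$ lies between $x$ and $x'$, the sum in (3) is at most $w$. If not, it is at most $\|x-s\|+\eta/(8\tau)$.

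For $x\in X$, let $Z(x)$ be the set of samples within $w$ of $x$, and fix $z_x\in Z(x)$. For $a\in U$ put $\hat C(x,a)=C(z_x,a)$ and $\hat H(x)=H(z_x)$. Let $\hat T(x,a)$ be a point of $X$, chosen by a fixed rule, such that

$$\|\hat T(x,a)-T(z,a)\|\le t\|x-z\|+\eta/3\quad\text{for all }z\in Z(x). \tag{4}$$

Such a point exists, since a point of $X$ nearest to $T(x,a)$ qualifies. The model needs evaluations only on $Z\times U$. They are made on demand and stored.

### Base algorithm

A node is a pair $(k,x)$ of a depth and a model state. It is *terminal* if $k=d$ or $x$ is within $\epsilon/2$ of $\mathcal G$.

```
Search(s, d, ε)
  layer 0 ← the node (0, s), with g = 0 and the empty plan
  for k = 0, …, d−1
      for each node (k, x) and each a in U
          offer (k+1, T̂(x,a)) the cost g(k,x) + Ĉ(x,a)
      each node of layer k+1 keeps its cheapest offer and that plan
  choose a terminal node (k, x) minimizing g(k,x) + Ĥ(x)
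  return g(k,x) + Ĥ(x) − ε/2 and the plan of that node
```

### Handling a heuristic of unknown quality

A good heuristic lets us replace one deep search by $q$ shallow ones. Each call to Search builds its model from its own depth and accuracy.

```
Chain(q, γ)
  s ← s₀;  π ← the empty plan
  repeat
      (L', π') ← Search(s, min(⌈d/q⌉, d − |π|), γ)
      if this is the first call then L ← L'
      append π' to π, and simulate it to obtain the new true state s
  until |π| = d or s is within ε of G
  if f(π) ≤ L + ε then accept (L, π)
```

The acceptance test does not involve $\Delta$, so all parameters can be tried together.

```
Main Algorithm(d, ε)
  for j = 1, 2, …
      for each pair q, i ≥ 1 such that q²i² divides j
          advance Chain(q, 2^(1−i) ε) by one evaluation, unless it has ended
          if it accepts then return its output
```

When goals are known to be absorbing, we use the *exact mode*. It drops both tests of closeness to $\mathcal G$, and cuts the final plan at its first goal state, if there is one.

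## Formal guarantees

Under Assumptions 1 and 2, the algorithm has the following properties. The bounds hold in both modes.

**Theorem 1.** *Main Algorithm stops after $O(R^n(\Lambda M/\epsilon)^{n+m})$ evaluations. If $t=1$ and the instance has a margin, it stops after*

$$O\!\left(R^n\Big(\frac d\epsilon\Big)^{n+m}\frac{d^{m-1}\log(2d)}{\mathrm{cap}(1/d)}\right)$$

*evaluations. If in addition the norm has exponent $p$, it stops after $O(R^n(d/\epsilon)^{n+m}d^{m+(n-1)/p})$.*

**Theorem 2.** *The output is an answer. In particular, its plan costs at most $V(s_0)+\epsilon$. If goals are absorbing, the exact mode returns an exact answer.*

**Theorem 3.** *Let $t>1$, and let the heuristic have error at most $\Delta<\infty$. For every integer $q\ge1$ with $\sigma=\epsilon-(q-1)\Delta>0$, the number of evaluations is*

$$O\big(R^n(q/\sigma)^{n+m+5}\;t^{(n+m)d/q}\big).$$

For the lower bounds, fix any norms, $\mathcal A=[0,1]^m$, and any $t_a,c_s,c_a>0$ and $h_s\ge0$. The positive constants $\epsilon_0,\Delta_0,d_0$ depend only on these data and $t$.

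**Theorem 4.** *Let $t=1$, $\epsilon\le\epsilon_0$ and $d\ge d_0$. There is a family of instances with absorbing goals, a margin and $R=O(1)$, on which every deterministic algorithm needs*

$$\Omega\!\left(\Big(\frac d\epsilon\Big)^{n+m}\frac{d^{m-1}}{\mathrm{cap}(1/d)}\right)$$

*evaluations in the worst case to find an answer.*

**Theorem 5.** *Let $t>1$, $\epsilon\le\epsilon_0$, $0<\Delta\le\Delta_0$, $q=\lfloor\epsilon/\Delta\rfloor+1$ and $d\ge d_0q$. There is a family of instances with absorbing goals, heuristic error at most $\Delta$ and $R=O(q)$, on which every deterministic algorithm needs $\Omega((t^{d/q}/\Delta)^{n+m})$ evaluations in the worst case to find an answer.*

Theorems 1 and 4 match up to $O(\log d)$ in every norm. By (2), they match up to a constant for all $\ell_r$ norms and all polyhedral norms.

For $t>1$, the first bound of Theorem 1 is $O(R^n(t^d/\epsilon)^{n+m})$, which Theorem 5 matches on taking $\Delta=2\epsilon$. If $\epsilon$ and $\Delta$ are fixed and their ratio is not an integer, Theorems 3 and 5 both apply with $q=\lceil\epsilon/\Delta\rceil$ and match up to a constant. If $\Delta\le\epsilon/d$, Theorem 3 with $q=d$ is polynomial in $d$, $R$ and $1/\epsilon$.

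### Upper bounds

We need two further lemmas. The first says that the model tracks every plan.

**Lemma 2.** *Let a plan of $k\le d$ actions visit $s_0,\dots,s_k$. Round its actions to nearest points $\hat a_i$ of $U$, and put $x_0=s_0$ and $x_{i+1}=\hat T(x_i,\hat a_i)$. Then $\|x_k-s_k\|\le\epsilon/3$, and $\sum_{i<k}\hat C(x_i,\hat a_i)+\hat H(x_k)$ is within $\epsilon/2$ of the plan's estimate.*

*Proof.* Let $e_i=\|x_i-s_i\|$, and choose $z$ by (3) for the pair $x_i,s_i$. By (4) and Assumption 2,

$$e_{i+1}\le\big(t\|x_i-z\|+\eta/3\big)+t\|z-s_i\|+\eta/3\le t\max(e_i,w)+\eta .$$

The numbers $E_i=\tau^i(w+\eta\sum_{j<i}\nu^j)$ satisfy $E_i\ge w$ and $tE_i+\eta\le E_{i+1}$, both for $t\le1$ and for $t>1$. By induction,

$$e_i\le E_i\le2\tau^iw\le\epsilon/3 .$$

The cost error at step $i$ is at most $c_s(w+e_i)+\eta/3\le(3c_s+1)\tau^iw$. The heuristic error is at most $h_s(w+e_k)\le3h_s\tau^kw$. The total is at most $3(1+c_s+h_s)\Lambda w=\epsilon/2$. □

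**Lemma 3.** *Search$(s,d,\epsilon)$ returns an answer for the starting state $s$, using a number of evaluations within the bounds of Theorem 1.*

*Proof.* Take any complete plan from $s$. If it has more than $d$ actions, keep the first $d$. In the exact mode, if it has fewer, extend it to $d$ by free actions inside $\mathcal G$. By admissibility, the estimate of the resulting plan is at most the original cost. By Lemma 2, its rounded version ends at a terminal node where $g+\hat H$ is at most that cost plus $\epsilon/2$. Hence $L\le V(s)$.

Now apply Lemma 2 to the returned plan. Its estimate is at most $L+\epsilon$. If it has fewer than $d$ actions, it ends within $\epsilon/2+\epsilon/3$ of $\mathcal G$.

Every generated model state is within $\epsilon/3$ of a reachable state, so every evaluated sample is within $\epsilon/3+w$ of one. Let $W$ bound the number of points of $Z_{1/(\tau M)}$ in a unit ball. The search uses $O((R/w)^nW)$ samples outside $Z'$ and $O((R/\eta)^n)$ samples in $Z'$. Each is paired with $O(\eta^{-m})$ actions. Lemma 1 and (1) give $W=O(M^n)$, which proves the first bound.

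With a margin, no point of $Z'$ is used, because $\epsilon/3+2w<\epsilon$. For $t=1$ we have $\Lambda=d+1$ and $M=d$, so the count is $O(R^n(d/\epsilon)^{n+m}d^mW)$. Lemma 1 gives the other two bounds. □

If the run $(q,i)$ of Chain accepts after $N$ evaluations, then Main Algorithm makes at most

$$Nq^2i^2\sum_{q',i'\ge1}(q'i')^{-2}\le3q^2i^2N \tag{5}$$

evaluations in total.

*Proof (Theorem 2).* The number $L$ comes from a search started at $s_0$, so $L\le V(s_0)$ by Lemma 3. The acceptance test and the stopping rule of Chain give conditions 2 and 3. In the exact mode the plan has $d$ actions before it is cut. Cutting it at a goal state makes it complete and does not raise its estimate. □

*Proof (Theorem 3).* Take the least $i$ with $\gamma=2^{1-i}\epsilon\le\sigma/q$. Then $\gamma\ge\sigma/(2q)$ and $i=O(q/\sigma)$. A search that stops short of its depth ends within $\gamma\le\epsilon$ of $\mathcal G$, so Chain$(q,\gamma)$ makes at most $q$ calls.

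After the first call, $f(\pi)\le L+\gamma$. By Lemma 3, a later call from a state $s$ raises $f(\pi)$ by at most $V(s)+\gamma-H(s)\le\Delta+\gamma$. At the end,

$$f(\pi)\le L+(q-1)\Delta+q\gamma\le L+\epsilon,$$

so the run accepts. Each call has $\Lambda=O(t^{d/q})$ and $M=O(1)$. Including the simulation of its plan, it makes $O(R^n(t^{d/q}/\gamma)^{n+m})$ evaluations. Now apply (5). □

*Proof (Theorem 1).* Chain$(1,\epsilon)$ consists of Search$(s_0,d,\epsilon)$ and at most $d+1$ further evaluations. It accepts by Lemma 3, and (5) costs a factor of 3. □

### Lower bounds

The two constructions share a frame. Take a functional $x(\cdot)$ of dual norm 1 attaining $\mathrm{cap}(1/d)$, and a unit vector $e$ with $x(e)=1$. From now on a state is written $s=(x,y)$, where $y=(y_1,\dots,y_{n-1})$ lists the coordinates of $s-x(s)e$ in an orthonormal basis of the kernel of $x$. This change of coordinates and its inverse are bounded independently of $d$, so they alter volumes by bounded factors.

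Fix a small constant $\kappa>0$, and then take $\epsilon_0$, $\Delta_0$ and $1/d_0$ small in terms of $\kappa$. Let $u$ be the first coordinate of the action, write $(\cdot)_+$ for the positive part, and put

$$\beta_j(u)=\kappa\min\big(1,(nu-j)_+\big),\qquad 0\le j<n .$$

All our instances have $H\equiv0$ and transitions of the form

$$x\mapsto\psi(s,a),\qquad y_j\mapsto y_j/2+\beta_j(u).$$

This map equals $s/2+(\psi-x/2)e$ plus a vector depending only on $a$. Therefore

$$T\text{ is $t$-Lipschitz in }s\text{ whenever }\psi-x/2\text{ is $(t-\tfrac12)$-Lipschitz in }s. \tag{6}$$

The remaining constants in Assumption 2 will be $O(\kappa)$, and so within their limits.

To *steer by* $\alpha\in[0,1]^n$ is to play $u=(j+\alpha_j)/n$ for $j=0,\dots,n-1$. During these steps $\beta_0$ takes the values $\kappa\alpha_0,\kappa,\dots,\kappa$. The coordinate $y_j$ becomes

$$2^{-n}y_j+\kappa\,2^{j+1-n}\alpha_j+\text{a constant}. \tag{7}$$

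*Proof (Theorem 4).*

**The instance.** Let $\mathcal S=[-1,1]^n$, $s_0=0$, $\mathcal G=\{x>3\kappa/4\}$, and

$$\psi=\Big(1-\frac1d\Big)x+\frac{\kappa+\beta_0(u)}d,\qquad \Phi(x)=\kappa d\Big(\frac\kappa2-x\Big)_+^2,\qquad C=\Phi(x)-\Phi(\psi).$$

Condition (6) holds. The cost is nonnegative, since $\psi\ge\min(x,\kappa)$. It is $O(\kappa)$-Lipschitz, since $|\Phi'|\le4\kappa d$, $\Phi'$ is $2\kappa d$-Lipschitz, and $|\psi-x|\le2/d$. Goals are absorbing.

After $k$ steps, $x\ge\kappa(1-(1-1/d)^k)$. So every long enough plan is complete, and the plan of any answer ends with $x\ge\kappa/2$. Its cost telescopes to $\Phi(0)$. Hence the algorithm returns $L\ge\Phi(0)-\epsilon$. Let $Q$ be the set of pairs it evaluates.

**A hidden drift.** Put $K=\lfloor d/(12(n+1))\rfloor$ and $\delta=8\epsilon/(\kappa^2dK)$. Then $\delta=\Theta(\epsilon/d^2)$ and $\delta\le\kappa/(4nd)$. Define

$$\rho(v)=\tfrac12\big(\|v\|-(1-2/d)\,x(v)\big),$$

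$$g(s,a)=\min\Big(\delta,\ \min_{(z,a')\in Q}\big[\rho(s-z)+\kappa\|a-a'\|_\infty\big]\Big).$$

Replace $\psi$ by $\psi+g$ in the transition function, leaving $C$ unchanged. The function $\rho$ is nonnegative and subadditive, so $g(s,a)-g(s',a)\le\rho(s-s')$. With $v=s-s'$, the increment of $\psi+g-x/2$ from $s'$ to $s$ is therefore at most

$$\tfrac12(1-2/d)\,x(v)+\rho(v)=\tfrac12\|v\| .$$

This holds for every ordered pair, so (6) holds. Goals remain absorbing and long plans remain complete. With or without the drift, reachable states lie in $[0,3\kappa]^n$, which gives the margin. Since $g=0$ on $Q$, the algorithm returns the same $L$.

In the new instance, a complete plan costs

$$\Phi(0)-\sum_k\big[\Phi(\psi_k)-\Phi(\psi_k+g_k)\big],$$

where $\psi_k,g_k$ are the values at step $k$. Every bracket is nonnegative. In the first $d/12$ steps of any plan, $x$ rises by between $\kappa/(2d)$ and $3\kappa/d$ per step, and stays in $[0,\kappa/4]$. Each of these steps with $g_k=\delta$ saves at least $\kappa^2d\delta/2$.

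**Using the drift.** We build a plan from $K$ successive blocks of $n+1$ steps. At the start of a block, with first coordinate $\bar x$, let $D$ be the compact set of states reachable by steering.

Fix $\alpha_1,\dots,\alpha_{n-1}$ and move $\alpha_0$ from 0 to 1. The final $y$ is unchanged. The final $x$ moves continuously, by at least

$$(1-1/d)^{n-1}\kappa/d-n\delta\ge\kappa/(4d).$$

Together with (7), this gives $\mathrm{vol}(D)=\Omega(1/d)$.

If some $(s,a)\in D\times\mathcal A$ has $g=\delta$, steer to $s$ and play $a$. Otherwise the block *fails*, and we play arbitrarily. After the last block, continue to the goal. If at most half the blocks failed, the saving would be at least $K\kappa^2d\delta/4=2\epsilon$, contradicting $L\ge\Phi(0)-\epsilon$. So more than $K/2$ blocks fail.

Each $D$ lies in the slab $\bar x\le x\le\bar x+3n\kappa/d$. Successive values of $\bar x$ differ by at least $(n+1)\kappa/(2d)$, so no point lies in more than six of the sets $D$. Hence

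$$\mathrm{vol}\{g<\delta\}=\Omega(K/d)=\Omega(1).$$

On the other hand, Lemma 5 in the Appendix gives

$$\mathrm{vol}\{g<\delta\}=O\big(|Q|\,\delta^{n+m}d^{n+1}\mathrm{cap}(1/d)\big).$$

Substituting $\delta=\Theta(\epsilon/d^2)$ proves the bound on $|Q|$. □

*Proof (Theorem 5).* We arrange $q$ stages, each ending with a toll of $\Delta$. Each toll can be avoided through a hidden bump whose effect the stage amplifies.

**The system without bumps.** Put

$$b=\frac1{t-1},\quad P=b+n+\frac32,\quad k=\Big\lfloor\frac{d-1}q\Big\rfloor-n-2,\quad \xi_0=bt^{-k},\quad \lambda=\frac\Delta\kappa .$$

We may assume that $(n+1)\kappa\le1/8$, $\kappa\le(t-1)/2$, $t\lambda\le\kappa/4$, $\xi_0\le1/8$ and $\epsilon\le1/2$. With $x_{\max}=qP+b+1$, let

$$\mathcal S=[b,x_{\max}]\times[0,2\kappa]^{n-1},\qquad s_0=(b,0),\qquad\mathcal G=\{x>x_{\max}-\tfrac14\}.$$

Write $x=jP+\xi$ with $j$ an integer and $-2\le\xi<P-2$. Define

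$$\psi=\min\Big(x_{\max},\ x+\min\big(1+\beta_0(u),\ \max(\xi_0-\xi,\,(t-1)\xi)\big)\Big),$$

$$C=\sum_{j=1}^q\big(\Delta-\kappa|x-jP-b|\big)_+ .$$

At both ends of the range of $\xi$, the inner minimum equals $1+\beta_0(u)$. So $\psi$ is continuous, with slopes $0$, $1$ and $t$ in $x$, and (6) holds. Each step reaches $x_{\max}$ or advances $x$ by at least $\xi_0(1-1/t)$. Goals are absorbing. There are three kinds of motion.

- In the *flat zone* $-7/8\le\xi\le0$, the next value of $\xi$ is $\xi_0$.
- For $\xi_0\le\xi\le b$, the next value of $\xi$ is $t\xi$.
- For $j<q$ and $jP+b\le x\le(j+1)P-5/4$, the advance lies in $[1,1+\kappa]$. It equals $1+\beta_0(u)$ if also $x\ge jP+b+1/2$.

Starting from $x=jP+b$ with $j<q$, every plan enters the next flat zone after exactly $n+1$ steps. It reaches $(j+1)P+b$ after $k+1$ more. Since $q(n+2+k)<d$, every plan satisfying condition 3 of Definition 2 pays all $q$ tolls, and so costs $q\Delta>\epsilon$.

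**Reaching a chosen state.** Let $Y$ be the box of points $(\xi,y)$ reached from $s_0$ by playing $u=0$ and then steering by some $\alpha\in[1/4,3/4]^n$. It has constant positive volume, and $-1/2\le\xi\le-3/8$ on it.

Suppose we start instead from any state with $|x-jP-b|\le\lambda$, where $j<q$. This changes the final $\xi$ by at most $t\lambda\le\kappa/4$, and each final $y_i$ by at most $2^{-n}\kappa$. By (7), changing each coordinate of $\alpha$ by at most $1/4$ compensates. So every point of $Y$ in the next flat zone can still be reached.

**The bumps.** Let $\mu=\lambda t^{-k}/\kappa$, which we may assume is at most $1/8$. For $z^*\in Y\times\mathcal A$, add

$$\kappa\big(\mu-\|(\xi,y,a)-z^*\|_\infty\big)_+$$

to $\psi$. These instances form our family. The bumps lie strictly inside the flat zones, where $\psi-x/2$ now has Lipschitz constant $1/2+O(\kappa)\le t-1/2$. Since $\mathcal S$ is convex, (6) still holds.

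A step through $z^*$ gives $\xi=\xi_0+\kappa\mu$, and $k$ steps later $\xi=b+\lambda$. The preceding value is $(b+\lambda)/t\le b-\lambda$, so no toll is paid. From there we can reach the next bump or, after the last stage, the goal. Hence $V(s_0)=0$.

From an arbitrary state, advance until the goal is reached or $|x-jP-b|\le\lambda$ for some $j\ge1$. In the second case, pay at most $\Delta$ once and then follow the bumps. Thus $V\le\Delta$ everywhere, and $H\equiv0$ has error at most $\Delta$.

**The adversary.** Suppose $N$ evaluations suffice on the whole family. Run the algorithm for at most $N$ evaluations on the system without bumps. Mark the evaluated pairs, in the coordinates $(\xi,y,a)$. If it returns a plan, also mark the at most $q$ pairs that this plan uses in flat zones.

If $(N+q)(2\mu)^{n+m}<\mathrm{vol}(Y\times\mathcal A)$, we can choose $z^*$ at $\ell_\infty$ distance greater than $\mu$ from every marked pair. On that instance the algorithm receives the same replies. It must therefore stop and return the same plan, which misses the bumps and costs more than $\epsilon$. This is impossible, since $L\le V(s_0)=0$.

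Hence $N+q=\Omega((t^{d/q}/\Delta)^{n+m})$. Since $q=O(1/\Delta)$, the term $q$ can be dropped when $d_0$ is large. □

## Concluding Remarks

We have replaced finite termination by explicit bounds on the number of evaluations. For expanding dynamics, the exponent is set by the ratio of the accuracy to the heuristic's error. For nonexpansive dynamics, the dependence on depth is set by the smallest cap of the unit ball.

Several questions remain. We prove no lower bound for $t<1$, and none for randomized algorithms. Theorems 3 and 5 do not match when $\epsilon/\Delta$ is an integer, and a logarithmic gap remains for general norms. Our algorithm performs more arithmetic than evaluations, since $X$ is finer than $Z$. It also evaluates states that it has not reached, which the algorithm of Ieong *et al.* does not do. We do not know whether this freedom is necessary when $t=1$.

## References

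Bachoc, F.; Cesari, T.; and Gerchinovitz, S. 2021. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. arXiv:2102.01977.

Ball, K.; Carlen, E.; and Lieb, E. 1994. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* 115.

Bárány, I., and Larman, D. 1988. Convex bodies, economic cap coverings, random polytopes. *Mathematika* 35.

Bertsekas, D. 1975. Convergence of discretization procedures in dynamic programming. *IEEE Trans. Automatic Control* 20.

Buşoniu, L.; Páll, E.; and Munos, R. 2018. Continuous-action planning for discounted infinite-horizon nonlinear optimal control with Lipschitz values. *Automatica* 92.

Chow, C.-S., and Tsitsiklis, J. 1989. The complexity of dynamic programming. *J. Complexity* 5.

Clarkson, J. 1936. Uniformly convex spaces. *Trans. Amer. Math. Soc.* 40.

Delarue, F., and Lagoutière, F. 2011. Probabilistic analysis of the upwind scheme for transport equations. *Arch. Ration. Mech. Anal.* 199.

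Efroni, Y.; Ghavamzadeh, M.; and Mannor, S. 2020. Online planning with lookahead policies. In *NeurIPS*.

Haussler, D., and Welzl, E. 1987. ε-nets and simplex range queries. *Discrete Comput. Geom.* 2.

Helmert, M., and Röger, G. 2008. How good is almost perfect? In *Proc. AAAI*.

Ieong, S.; Lambert, N.; Shoham, Y.; and Brafman, R. 2007. Near-optimal search in continuous domains. In *Proc. AAAI*.

Korf, R. 1990. Real-time heuristic search. *Artificial Intelligence* 42.

Lanthier, M.; Maheshwari, A.; and Sack, J.-R. 2001. Approximating shortest paths on weighted polyhedral surfaces. *Algorithmica* 30.

Levin, L. 1973. Universal sequential search problems. *Problems of Information Transmission* 9.

Maran, D.; Metelli, A. M.; Papini, M.; and Restelli, M. 2024. Projection by convolution: Optimal sample complexity for reinforcement learning in continuous-space MDPs. arXiv:2405.06363.

Paden, B., and Frazzoli, E. 2016. A generalized label correcting method for optimal kinodynamic motion planning. arXiv:1607.06966.

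Yang, L. F.; Ni, C.; and Wang, M. 2019. Learning to control in metric space with optimal regret. arXiv:1905.01576.

Zhao, R. 2026. The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986.

## Appendix

Lemma 1 rests on the known comparison between caps and Macbeath regions (Bárány & Larman 1988), of which we include a short proof. We use John's theorem: a convex body contains an ellipsoid whose dilation by $n$ about its center covers the body. For a symmetric body the ellipsoid is centered, and $\sqrt n$ suffices.

**Lemma 4.** *Let $K$ be a convex body with 0 in its interior, and let $N=K\cap(-K)$. Some closed half-space with 0 on its boundary meets $K$ in volume at most $(2n^{3/2})^n\,\mathrm{vol}(N)$.*

*Proof.* After a linear map, $N$ lies between the Euclidean balls of radii 1 and $\sqrt n$. The width of the polar body $K^\circ$ in a unit direction $v$ is the sum of the values of the gauge of $K$ at $v$ and $-v$. This is at least the gauge of $N$ at $v$, and hence at least $1/\sqrt n$.

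By John's theorem, $K^\circ$ contains a Euclidean ball of radius $r=1/(2n^{3/2})$ about some point $c$. Every nonzero $v\in K$ with $\langle c,v\rangle\ge0$ satisfies

$$r\|v\|_2\le\big\langle c+rv/\|v\|_2,\ v\big\rangle\le1 .$$

So this half-space meets $K$ inside a ball of radius $1/r$. If $c=0$, any half-space will do. □

*Proof (Lemma 1).* For a unit vector $e$, let

$$I(e)=\{v:\|e+v\|+\|e-v\|\le2+\theta\}.$$

This set is convex, contains $\pm e$, and lies in $2B$. If $x'=x+3e$ and $1\le\lambda\le2$, then every $z\in x+\lambda e+I(e)$ has the required property, by the triangle inequality. It suffices for $Z_\theta$ to meet one of these sets.

**General norms.** Apply Lemma 4 to $K=(1+\theta/2)B-e$, and note that $N\subseteq I(e)$. Write the half-space as $\{\varphi\ge0\}$ with $\varphi$ of dual norm 1. Since $\varphi(e)\le1$ and $(1+\theta/2)(1-\theta/3)\ge1$, its intersection with $K$ contains a translated and enlarged copy of a cap of $B$ of height $\theta/3$. By (1), $\mathrm{vol}(N)=\Omega(\mathrm{cap}(\theta))$.

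Let $\chi$ have dual norm 1 and $\chi(e)=1$. Then $|\chi|\le\theta/2$ on $N$. The sets $\frac12N+j\theta e$, for integers $0\le j\le1/(2\theta)$, are therefore disjoint. They lie in $I(e)$ by convexity. Thus

$$\mathrm{vol}(I(e))=\Omega(\mathrm{cap}(\theta)/\theta),$$

and by John's theorem $I(e)$ contains an ellipsoid of this order of volume.

Ellipsoids have finite VC dimension. By the theorem of Haussler & Welzl (1987), for $0<\zeta\le1$ a cube contains $O(\zeta^{-1}\log(2/\zeta))$ points meeting every ellipsoid inside it that has at least a fraction $\zeta$ of its volume. Fix a cube so large that every translate of $2B$ lies in an integer translate of the cube. Take $\zeta$ to be a small constant times $\mathrm{cap}(\theta)/\theta$, and let $Z_\theta$ consist of all integer translates of the resulting points. It meets every translate of every $I(e)$. By (1), $\log(2/\zeta)=O(\log(2/\theta))$, which gives the count.

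**Norms with exponent $p$.** There is a constant $c\ge1$ such that

$$\|e+v\|+\|e-v\|\le2+c\|v\|^p$$

for all unit $e$ and all $v$. For $p=1$ this is the triangle inequality. For $\ell_r$ it follows from the power mean inequality and

$$\|e+v\|^r+\|e-v\|^r\le2+2\|v\|^r\qquad(1\le r\le2),$$

$$\|e+v\|^2+\|e-v\|^2\le2+2(r-1)\|v\|^2\qquad(2\le r<\infty),$$

for which see Clarkson (1936) and Ball, Carlen, & Lieb (1994). So $I(e)$ contains the ball of radius $h=(\theta/c)^{1/p}$.

Take the hyperplanes that bound the cells of a cubic grid, with a constant spacing so small that every segment of length 1 meets one. Let $Z_\theta$ be the union of $h$-nets of these hyperplanes. Some $x+\lambda e$ with $1\le\lambda\le2$ lies on a hyperplane, and so within $h$ of $Z_\theta$. A unit ball contains $O(h^{1-n})=O(\theta^{-(n-1)/p})$ points. By (2), this also satisfies the general bound. □

**Lemma 5.** *In the proof of Theorem 4, $\mathrm{vol}\{v:\rho(v)\le\delta\}=O(\delta^nd^{n+1}\mathrm{cap}(1/d))$.*

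*Proof.* Let $\theta=2/d$ and $F=\{v:\|v\|-(1-\theta)x(v)\le1\}$, so that the set in question is $2\delta F$. For $v\in F$ we have $\|v\|\le1/\theta$ and $\|v\|-x(v)\le2$. The point $v'=2e+\theta v$ then satisfies $1\le\|v'\|\le3$ and $\|v'\|-x(v')\le2\theta$. Hence $2e+\theta F\subseteq3\Sigma$, where

$$\Sigma=\{v'\in B:x(v')\ge(1-2\theta)\|v'\|\}.$$

The points of $\Sigma$ with norm at least $1-\theta$ make up a fraction $1-(1-\theta)^n\ge\theta$ of its volume, and they satisfy $x\ge1-3\theta$. By (1) and the choice of $x$, we get $\mathrm{vol}(\Sigma)\le6^n\,\mathrm{cap}(1/d)/\theta$. Finally, $\mathrm{vol}(F)\le(3/\theta)^n\,\mathrm{vol}(\Sigma)$. □
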